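# COUNTING THE BACKTRACK TREES OF RANDOM FORMULAS: SHAPE VERSUS LABELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Enumeration (SE) is known to approximate the size of typical supercritical branching-process trees in polynomial time. We study the trees that a backtrack program produces on random $k$-SAT and random not-all-equal $k$-SAT (NAE) formulas with $n$ variables. The program uses a fixed variable order and no unit propagation, and the density is any positive constant. For $k\ge3$ we prove that, with high probability, SE underestimates the tree size by an exponential factor unless its budget is exponential. Moreover, every estimator that sees only the shape of the tree needs $\exp(\Omega(n^{1/(2k-1)}))$ probes, even to come within a factor $\exp(o(\sqrt n))$. The situation changes when a probe also reveals the truth value carried by each child. For $k\ge6$ and almost all formulas, polynomially many such probes give relative error $\varepsilon$. For NAE formulas the running time is polynomial too, which yields a *fully polynomial randomized approximation scheme* (FPRAS) for almost all of their backtrack trees at every density.

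**Key words.** Backtracking, randomized algorithms, random satisfiability, query complexity.

**AMS subject classifications.** 68W20, 68Q87, 68Q17.

## 1. Introduction

Before starting a backtrack program one would like to know how long it will run. Knuth [11] proposed to find out by following a few random paths of its search tree. His estimator is unbiased, but its variance can be enormous. Partial backtracking [14], heuristic sampling [6] and Stochastic Enumeration [15] reduce the variance by keeping several paths alive. An experimental study of related estimators can be found in [10].

No probing method works on all trees, because a large subtree can be hidden where few probes will find it [17]. The real question therefore concerns typical instances. Vaisman and Kroese [18] proved that SE is an FPRAS for almost all supercritical branching-process trees, provided that their size is rarely far below its mean. They asked which other families of trees can be counted efficiently.

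In a branching process, disjoint subtrees are independent. In a backtrack tree the same constraints act on every branch, and an early choice may be refuted much later. The standard examples are the trees of random formulas. Their *expected* size has been studied for a long time [5, 12], but it does not predict the size for a given formula (see Lemma 3.6).

We prove three results on these trees, for random $k$-SAT and NAE formulas of any fixed density.

- For $k\ge3$, Knuth's estimator, SE and all similar top-down methods need an exponential budget (Theorem 3.2).
- For $k\ge3$, no algorithm that sees only the shape of the tree is an FPRAS, however it moves through the tree and however much it computes (Theorem 3.3).
- For $k\ge6$, polynomially many probes suffice for almost all formulas if each child is labelled with its truth value. In the NAE model the resulting algorithm is an FPRAS (Theorem 4.1).

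To our knowledge, these are the first superpolynomial lower bound for arbitrary shape-based estimators, and the first probing FPRAS, for the exponentially large backtrack trees of a standard random NP-complete problem.

The positive result holds even far above the satisfiability threshold. The reason is that the tree stops growing at a level where the constraints seen so far are still easy to satisfy. We descend to that level along computed paths, recover the constraints on the way, and then count.

Several ingredients come from earlier work. Small obstructions that mislead a backtrack search appear in [9]. Our paths are computed by a variant of the short-clause rule of Chvátal and Reed [8]. Recovering the constraints is a form of query learning [2], with the extra difficulty that a query is informative only if it satisfies all earlier constraints. The counting step combines the second moment calculation of [1] with Taylor truncation [3, 13], in the manner of Bencs, Liu and Regts [4]; we claim no novelty for that strategy. Recent work on counting and sampling for sparse random instances includes [7, 19, 20]. There the instance is given explicitly, whereas our algorithm sees only the tree.

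Section 2 defines the trees and the probes. Section 3 contains the lower bounds, Section 4 the approximation scheme, and Section 5 some open questions. Three technical lemmas are proved in the Appendix.

## 2. Backtrack trees of random formulas

Fix $k\ge3$ and a rational density $\alpha>0$. Constants may depend on $k$ and $\alpha$. We write *whp* for "with probability tending to one as $n\to\infty$".

**DEFINITION 2.1 (Random formula and its tree).** A *clause* is a disjunction of $k$ literals on distinct variables among $x_1,\dots,x_n$. In the *SAT model* a constraint is a clause. In the *NAE model* it is a clause together with the clause obtained by negating all its literals. The formula $\Phi$ contains each possible constraint an independent $\mathrm{Poisson}(p)$ number of times, where $p=\Theta(n^{1-k})$ makes the expected total equal to $\alpha n$.

The *level* of a constraint is the largest index of its variables, and $\Phi_j$ consists of the constraints of level at most $j$. The nodes at level $j$ of the *backtrack tree* $T$ are the assignments to $x_1,\dots,x_j$ that satisfy $\Phi_j$. The parent of a node is its restriction to the first $j-1$ variables. If $Z_j$ is the number of nodes at level $j$, then
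$$\mathrm{Cost}(T)=\sum_{j=0}^n Z_j .$$

This is the tree visited by a backtrack program that lists all solutions or proves that there are none. By a first moment bound, whp no constraint is repeated and $\Phi_j$ is empty for $j\le\sqrt n$.

**DEFINITION 2.2 (Probes).** An algorithm knows $n,k,\alpha$ and the model, and starts with the root. *Probing* a discovered node reveals its children. A *labelled probe* also reveals the value that each child gives to the next variable. A *shape probe* does not: two children are presented in an order decided by a fair coin, independently for each node.

Knuth's algorithm and SE use only shape probes.

Let $\xi$ be the fraction of assignments that satisfy one constraint, so that $\xi=1-2^{-k}$ for SAT and $\xi=1-2^{1-k}$ for NAE. In both models, the number of level-$j$ constraints violated by a fixed assignment is Poisson with mean
$$c_j=p\binom{j-1}{k-1}.$$
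The expected level size starts to fall when $c_j$ passes $\ln2\approx0.6931$. Accordingly, we put
$$m=\max\{j\le n:\ c_j\le0.7\}=\Theta(n).$$

**LEMMA 2.3 (Location of the cost).** *There are constants $\delta,\gamma_0>0$ such that $6\delta n<m$ for large $n$, and whp*
$$\mathrm{Cost}(T)\ge2^{3\delta n},\qquad \sum_{j>m}Z_j\le e^{-\gamma_0n}\,\mathrm{Cost}(T).$$

*Proof.* Let $j=\lceil6\delta n\rceil$, with $\delta$ so small that $j<m$ and a variable lies on average in fewer than $1/(4k)$ constraints of $\Phi_j$. The hypergraph of $\Phi_j$ is then subcritical, so whp each component has at most one cycle [16]. Any $t\ge1$ constraints therefore cover at least $(k-1)t>kt/2$ variables, and one of them has a variable that the others do not use. By induction on $t$, the formula $\Phi_j$ is satisfiable. Whp at least $j/2$ of the first $j$ variables do not occur in it, so $Z_j\ge2^{3\delta n}$.

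For the second claim we may assume that $m<n$. Let $m_0$ be the last level with $c_{m_0}\le0.695$. Then $m-m_0=\Theta(n)$, and for $j>m$,
$$\mathbb E(Z_j\mid\Phi_{m_0})=Z_{m_0}\prod_{i=m_0+1}^{j}2e^{-c_i}\le Z_{m_0}\,e^{-(m-m_0)/1000}.$$
Now apply Markov's inequality conditionally on $\Phi_{m_0}$. □

## 3. Lower bounds

Throughout this section $k\ge3$, and the model is SAT or NAE. We begin with methods that pass through the levels once.

**DEFINITION 3.1 (Top-down method).** A *top-down method with budget $B$* selects sets $\mathbf X_0,\mathbf X_1,\dots$ of at most $B$ nodes each. The set $\mathbf X_0$ contains only the root, and $\mathbf X_j$ consists of children of nodes of $\mathbf X_{j-1}$. The choice of $\mathbf X_j$ may depend in any way on $\Phi_j$ and on independent randomness.

SE chooses $\mathbf X_j$ uniformly, and Knuth's algorithm is the case $B=1$. Independent replications together form one top-down method whose budget is the sum of their budgets.

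**THEOREM 3.2 (Failure of top-down methods).** *There is $\gamma>0$ such that whp a top-down method with budget $B\le e^{\gamma n}$ selects no node at level $\lfloor\delta n\rfloor$. In particular, an average of SE replications with total budget at most $e^{\gamma n}$ is whp at most $2^{-\delta n}\,\mathrm{Cost}(T)$.*

*Proof.* Let $g=\lfloor\delta n/2\rfloor$ and fix an assignment $\sigma$ to $x_1,\dots,x_g$. Call a level $i\in(g,2g]$ *closed* if, under $\sigma$, both values of $x_i$ are forbidden by constraints whose other variables are among the first $g$. The levels are closed independently, each with probability
$$\Big(1-e^{-p\binom g{k-1}}\Big)^2\ge\kappa$$
for a constant $\kappa>0$. These events are independent of $\Phi_g$, and hence of $\mathbf X_g$. So $\mathbf X_g$ has a descendant at level $2g$ with probability at most $B(1-\kappa)^g$. This tends to zero for small $\gamma$.

The SE estimate of $Z_j$ is a product of $j$ average degrees and is at most $2^j$. Hence the output is whp at most $2^{\delta n+1}$, and Lemma 2.3 completes the proof. □

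### 3.1. Arbitrary estimators based on shape

The preceding argument fails for an algorithm that explores deep levels and then returns to improve its early choices. We next cover all such algorithms, provided that they use shape probes.

**THEOREM 3.3 (Lower bound for shape probes).** *There is $\gamma>0$ with the following property. Let $\widehat C>0$ be the output of any randomized algorithm that makes at most $\exp(\gamma n^{1/(2k-1)})$ shape probes. Then for every sequence $\ell_n=o(\sqrt n)$,*
$$\mathbb P\big(|\ln\widehat C-\ln\mathrm{Cost}(T)|\le\ell_n\big)\to0 ,$$
*where the probability is over the formula, the orders of the children and the algorithm's coins.*

Consequently, shape probes give no FPRAS on any set of formulas whose probability stays bounded away from zero. The proof has three steps. We find nested obstacles (Lemma 3.4), show that each multiplies the cost of descending (Lemma 3.5), and show that the upper levels do not determine the answer (Lemma 3.6).

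Put $h=\lfloor\delta n\rfloor$. A *trap* is a pair of constraints of $\Phi_h$ with the following properties.

1. They have the same last variable, called the *lock*. Their other $2k-2$ variables, called the *keys*, are distinct.
2. None of these variables occurs in another constraint of $\Phi_h$.
3. Some assignment to the keys forbids both values of the lock. We fix one such assignment and call it *fatal*.

**LEMMA 3.4 (Nested traps).** *Whp there are $r=\Omega(n^{1/(2k-1)})$ traps and levels*
$$a_r<\dots<a_1<a_0=y_0<y_1<\dots<y_r\le h$$
*such that the keys of trap $i$ have indices in $(a_i,a_{i-1}]$ and its lock has index $y_i$.*

*Proof.* Let $R=\lfloor n^{1/(2k-1)}\rfloor$ and $w=\lfloor h/(2R)\rfloor$. Split the first $2Rw$ variables into consecutive blocks of length $w$, named in order
$$I_R,\dots,I_1,J_1,\dots,J_R.$$
A constraint has *type $i$* if it has $k-1$ variables in $I_i$ and one in $J_i$.

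First expose the constraints of $\Phi_h$ that have no type. Each variable avoids them with probability bounded below, and these events have pairwise covariances $O(1/n)$. Since $R/w\to0$, Chebyshev's inequality shows that whp every block contains $\Omega(w)$ untouched variables.

Now expose the typed constraints. Different types are independent and use disjoint variables. The number of constraints of type $i$ is Poisson with mean $\Theta(pw^k)=\Theta(\sqrt w)$. Condition on this number being $\Theta(\sqrt w)$, so that there are $\Theta(w)$ pairs.

A given pair lies on untouched variables and has properties 1 and 3 with probability $\Omega(1/w)$. Given this, the remaining $O(\sqrt w)$ constraints of type $i$ avoid the pair and each other with probability $\Omega(1)$. These events are disjoint for different pairs. Thus each type yields a trap with probability $\Omega(1)$, independently of the other types. Whp $\Omega(R)$ types do so, and we renumber them in order. □

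**LEMMA 3.5 (Cost of descending).** *Fix a formula with traps as in Lemma 3.4. Even if it knows the formula, an algorithm that makes at most $Q$ shape probes discovers a node at level $h$ with probability at most $2Q(1+4^{1-k})^{-r}$.*

*Proof.* Stop the algorithm when it discovers a node at level $h$. For $0\le i\le r$, let $N_i$ be the number of level-$a_i$ nodes that have a discovered descendant at level $y_i$. A node counts as its own descendant, so $N_0\le2Q$. Reaching level $h$ implies $N_r\ge1$. It therefore suffices to prove that
$$\mathbb E N_{i-1}\ge(1+4^{1-k})\,\mathbb E N_i,\qquad 1\le i\le r. \tag{3.1}$$

Give each node an address, namely the sequence of positions (first or second child) on the path leading to it. Attach the ordering coins to addresses.

Fix an address $u$ at level $a_i$. An *arrival below $u$* is a probe of a descendant of $u$ at level $y_i-1$. A node about to assign a key of trap $i$ always has two children. Down to level $h$, the value of that key matters only at the lock. Hence the coins that determine these keys below $u$ affect no answer before the first arrival below $u$.

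Given everything the algorithm has seen up to that moment, those coins are still independent and fair. If an arrival below $u$ occurs, the first one therefore carries the fatal keys with probability $2^{-(2k-2)}=4^{1-k}$.

Let $F_i$ count the addresses $u$ whose first arrival is fatal. Every node counted by $N_i$ has an arrival, so $\mathbb EF_i\ge4^{1-k}\,\mathbb EN_i$.

All keys of trap $i$ are assigned by level $a_{i-1}$, and $y_i-1\ge y_{i-1}$. Each node counted by $F_i$ thus has a descendant with fatal keys that is counted by $N_{i-1}$. Each node counted by $N_i$ has a descendant with nonfatal keys that is counted by $N_{i-1}$. All these descendants are distinct. Hence $N_{i-1}\ge N_i+F_i$, which gives (3.1). □

**LEMMA 3.6 (Fluctuation of the cost).** *Let $V$ be a function of $\Phi_h$ and of randomness independent of $\Phi$. If $\ell_n=o(\sqrt n)$, then $\mathbb P(|\ln\mathrm{Cost}(T)-V|\le\ell_n)\to0$.*

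*Proof.* Let $I=\{x_{h+1},\dots,x_{2h}\}$. Call a constraint *lone* if all its variables lie in $I$ and occur in no other constraint of $\Phi_m$. Let $K$ be the number of lone constraints, and let $\Phi^\circ$ be $\Phi_m$ with them removed. Note that $\Phi^\circ$ determines $\Phi_h$.

For $2h\le j\le m$, each lone constraint multiplies $Z_j$ by exactly $\xi$. By Lemma 2.3 the other levels are negligible. Thus there is a function $f$ such that whp
$$\ln\mathrm{Cost}(T)=K\ln\xi+f(\Phi^\circ)+o(1). \tag{3.2}$$

Condition on $\Phi^\circ$, and let $s$ be the number of variables of $I$ that do not occur in it. By Chebyshev's inequality, whp $\Theta(n)$ variables of $I$ are absent even from $\Phi_m$, so we may assume that $s=\Theta(n)$. The lone constraints form a disjoint family on these $s$ variables, and a family of size $i$ has conditional probability proportional to $p^i$. Therefore
$$\frac{\mathbb P(K=i+1\mid\Phi^\circ)}{\mathbb P(K=i\mid\Phi^\circ)}=\frac{p}{(1-\xi)(i+1)}\binom{s-ki}{k}.$$

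This ratio decreases in $i$. It crosses one at a point $i^*$ where both $i^*$ and $s-ki^*$ are $\Theta(n)$. Within distance $\sqrt n$ of $i^*$ it equals $1+O(n^{-1/2})$. So $\Omega(\sqrt n)$ values of $K$ have probability comparable to the largest one, and every value has probability $O(n^{-1/2})$.

Given $\Phi^\circ$, the variables $V$ and $K$ are independent. By (3.2), the event in the lemma confines $K$ to $O(\ell_n+1)$ values. □

*Proof of Theorem 3.3.* For small $\gamma$, Lemmas 3.4 and 3.5 show that whp the algorithm never reaches level $h$. Its output then agrees with a function of $\Phi_h$ and the coins. Apply Lemma 3.6. □

## 4. Estimation from labelled probes

In Lemma 3.5, changing one key forces the algorithm to rediscover all later choices. With labels it can simply repeat them. We now show that this makes the whole problem tractable.

**THEOREM 4.1 (Almost sure approximation scheme).** *Let $k\ge6$ and $\alpha>0$. There are a randomized algorithm using labelled probes and a set of formulas of probability $1-o(1)$ with the following property. For every formula in the set and every $\varepsilon\in(0,1)$, the output satisfies*
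$$\mathbb P\big(|\widehat C-\mathrm{Cost}(T)|\le\varepsilon\,\mathrm{Cost}(T)\big)\ge\tfrac34 .$$

1. *In both models, the number of probes is polynomial in $n$ and $1/\varepsilon$.*
2. *In the NAE model, the running time is also polynomial in $n$ and $1/\varepsilon$.*

The main tool finds solutions that leave a prescribed set $D$ of $k-1$ variables completely free. It uses a small constant $\eta>0$ and a bound $L=\lceil C_1\ln n\rceil$, where $C_1$ is a large constant.

---

**Algorithm 4.1: Finding a free subcube**

**Input:** A formula $\Psi$ on $x_1,\dots,x_m$ and a set $D$ of $k-1$ variables.

**Output:** Failure, or an assignment outside $D$ that makes a literal true in every clause.

1. **(Random start):** Put each variable outside $D$ into a set $U$ independently with probability $\eta$. Call a constraint *short* if it has at most two variables outside $U\cup D$. Let $H$ consist of the clauses of the short constraints, restricted to their literals in $U$. Fail if a component of $H$ comes from more than $L$ constraints, or if $H$ is unsatisfiable. Otherwise assign $U$ a uniformly random solution of $H$.

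2. **(Completion):** Call a variable *open* if it is unassigned and outside $D$. Call a clause *active* if it has no true literal and at most two open variables. While open variables remain, apply the first rule that is possible:
   - satisfy an active clause that has one open variable;
   - satisfy an active clause through its first open variable;
   - set the first open variable to false.

   Fail as soon as an active clause has no open variable.

---

Each component in Step 1 has at most $kL$ variables and can be enumerated. The algorithm therefore runs in polynomial time.

The purpose of Step 1 is to give the output a fair chance of satisfying further literals that the algorithm does not know.

**LEMMA 4.2 (Free subcubes).** *Let $k\ge6$. There is a constant $C$ such that the following holds. Fix $D$ and a set $W$ of at most $2\ln n$ literals on distinct variables outside $D$. Let $\Psi$ be distributed as $\Phi_m$. Then, with probability $1-n^{-2+o(1)}$ over $\Psi$, Algorithm 4.1 succeeds and makes all of $W$ true with probability at least $n^{-C}$.*

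*Proof.* Consider a *guided run*, in which $U$ is conditioned to contain the variables of $W$, and the solution of $H$ is conditioned to make $W$ true. We also declare this run failed if no such solution exists, or if the components of $H$ that meet $W$ come from more than $L$ constraints in total.

For every $\Psi$, each successful outcome of the guided run occurs in the ordinary run with at least
$$\eta^{|W|}\,2^{-kL-|W|}=n^{-O(1)}$$
times its guided probability. By Markov's inequality, it suffices to show that the guided run fails with probability $n^{-2+o(1)}$ when we also average over $\Psi$.

*The random start.* The set $U$ is independent of $\Psi$. Except with exponentially small probability, $|U\cup D|\le2\eta m$, and we condition on such a set. The expected number of short constraints containing a given variable of $U$ is at most
$$2^kp\,(2\eta m)^{k-3}m^2=O(\eta^{k-3}).$$
For small $\eta$, the exploration of $H$ is dominated by a subcritical branching process whose offspring is $k-1$ times a Poisson variable. From at most $2\ln n$ starting variables it finds more than $L$ constraints with probability $O(n^{-4})$, if $C_1$ is large. Both size requirements thus hold with probability $1-O(n^{-3})$.

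Let $X$ consist of $D$ and the variables of $W$. Suppose that some $t$ short constraints cover fewer than $2t$ variables of $U\setminus X$. A minimal such family lies in one component, so $t\le L$. Each short constraint has at least $k-2\ge4$ variables in $U\cup D$. Hence each member of the family has four variables in $X\cup Y$, for a common set $Y$ of size $2t-1$. The expected number of such families is at most
$$\sum_{t=1}^{L}m^{2t-1}\big(2^kp\,(5L)^4m^{k-4}\big)^t=n^{-2+o(1)}.$$

If there is none, Hall's theorem gives each short constraint two variables of $U\setminus X$, with no variable used twice. Make one of the two literals true and the other false. This satisfies $H$ in either model and is compatible with $W$.

*The clauses activated in one step.* Step 1 has examined only short constraints. Consider a step of the completion after which $\nu$ variables remain open. A clause becomes active at this step exactly when it consists of

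- the literal just made false,
- two literals on open variables, and
- $k-3$ literals that were already false or lie on $D$.

Until now its constraint had at least three open variables, so it has not been examined. Two such clauses cannot belong to the same NAE constraint, because they share a literal.

Given the past, the number of newly active clauses is therefore Poisson, and their pairs of open variables are independent and uniform. Its mean satisfies
$$\lambda_\nu\le4p\binom\nu2\binom{m-\nu+k-2}{k-3}\le4c_m\max_{0\le t\le1}\binom{k-1}{2}t^2(1-t)^{k-3}+o(1).$$
With $u=k-1$, the maximum equals $2(1-1/u)(1-2/u)^{u-2}$. Its logarithmic derivative in $u$ is at most $1/(u(u-1))-2/u^2<0$, and its value at $u=5$ is $0.3456$. Since $c_m\le0.7$, for large $n$ we get
$$\lambda_\nu\le0.97\qquad\text{and}\qquad\lambda_\nu=O(\nu^2/n^2). \tag{4.1}$$

*The completion.* A *phase* begins with an application of the third rule and lasts until no clause is active. Each later step of the phase satisfies an active clause. By (4.1), the number of clauses activated in a phase is dominated by the total progeny of a subcritical Poisson branching process. For large $C_1$, it is at most $L$ in every phase with probability $1-O(n^{-3})$.

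Whenever a clause becomes active, list its two open variables. Call an entry a *repeat* if that variable was already listed in the current phase. We claim that a phase can fail only if it has at least three repeats.

Suppose that assigning $y$ falsifies an active clause. At that moment the clause had only one open variable, so the first rule was used. There are thus two active clauses, with listed pairs $\{x,y\}$ and $\{x',y\}$, in which $x$ and $x'$ had already been assigned unfavourably. Each of $x,x'$ was assigned to satisfy some other active clause. If $x\ne x'$, each of $x,x',y$ is listed at least twice. If $x=x'$, then $x$ is listed at least three times and $y$ at least twice. This proves the claim.

Consider a phase whose first step leaves $\nu$ open variables. It activates a clause with probability $O(\nu^2/n^2)$. If $\nu\ge4L$, each of its first $2L$ entries is a repeat with conditional probability at most $4L/\nu$. At most one phase corresponds to each $\nu$. The completion therefore fails with probability at most
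$$O(n^{-3})+\sum_{\nu<4L}O\Big(\frac{\nu^2}{n^2}\Big)+\sum_{4L\le\nu\le m}O\Big(\frac{\nu^2}{n^2}\Big)(2L)^3\Big(\frac{4L}{\nu}\Big)^3=n^{-2+o(1)}.\qquad\square$$

We can now state the estimator.

---

**Algorithm 4.2: Estimating the cost from labelled probes**

**Input:** Labelled access to $T$ and an accuracy $\varepsilon$.

**Output:** An estimate $\widehat C$ of $\mathrm{Cost}(T)$.

1. **(Very small error):** If $\varepsilon<2e^{-\gamma_0n}$, traverse $T$ and return its size.

2. **(Recovery):** For $j=k,\dots,m$ and every set $D$ of $k-1$ variables among $x_1,\dots,x_{j-1}$, repeat the following $\lceil n^{C+1}\rceil$ times.
   - Form $\Psi$ from the recorded constraints of levels below $j$ and freshly simulated random constraints of levels $j,\dots,m$. Run Algorithm 4.1 on $(\Psi,D)$.
   - If it succeeds, fill in $D$ in all $2^{k-1}$ ways and restrict to $x_1,\dots,x_{j-1}$. Walk to each of these nodes from the root and probe it. Abort if one of them is missing.
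   - For each value $b$, check whether exactly one of these nodes lacks the child $x_j=b$. If so, record the clause that forbids this node's values on $D$ together with $x_j=b$.

3. **(Counting):** From the recorded formula compute estimates $\widehat Z_j$ of $Z_j$, for $j\le m$, with relative error at most $\varepsilon/2$. Return $\sum_{j\le m}\widehat Z_j$.

---

The Poisson variables can be simulated with exponentially small error, which we ignore.

**LEMMA 4.3 (Recovery).** *Let $k\ge6$. Step 2 takes polynomial time. Whp $\Phi$ is such that Step 2 records exactly the clauses of $\Phi_m$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* The time bound is clear from the description. Suppose that exactly one node of a subcube lacks the child $x_j=b$. A clause responsible for this must contain every variable of $D$, since otherwise it would affect a second node. It also contains $x_j$, so it is the recorded clause. Hence only clauses of $\Phi$ are recorded.

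It remains to show that none is missed. The number of constraints at a level $j\le m$ is Poisson with bounded mean, so whp it is at most $\ln n$ at every level. Also, whp every constraint has two variables, other than its last one, that occur in no other constraint of its level. Indeed, the levels $j\le\sqrt n$ are empty whp, and the failure probability at a higher level with at most $\ln n$ constraints is $O((\ln n/j)^{k-2})$.

Condition on level-$j$ constraints with these properties, and fix one of them, on the variables $D\cup\{x_j\}$. In each other constraint of this level, choose two unshared variables, and values that make one literal true and one false. This defines a set $W$ of at most $2\ln n$ literals outside $D$. On a free subcube that satisfies $W$, only the fixed constraint can remove a child. Its clauses are then recorded.

The formula obtained by completing the true $\Phi_{j-1}$ with simulated constraints is distributed as $\Phi_m$, and it is independent of $D$ and $W$. Apply Lemma 4.2, and then Markov's inequality over $\Phi_{j-1}$. Except on an event of probability $n^{-2+o(1)}$, each repetition finds the fixed constraint with probability at least $n^{-C}/2$. All repetitions then miss it with probability at most $e^{-n/2}$.

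A union bound over at most $n\ln n$ constraints and induction on $j$ finish the proof. □

### 4.1. An FPRAS in the NAE model

**LEMMA 4.4 (Counting the levels).** *In the NAE model with $k\ge6$, whp $\Phi_m$ is such that for every $\varepsilon$ Step 3 can be carried out deterministically in time polynomial in $n$ and $1/\varepsilon$.*

*Proof.* For a constraint $a$ put $f_a(\sigma)=\mathbf 1\{\sigma\text{ satisfies }a\}/\xi-1$. Let $M_j$ be the number of constraints of $\Phi_j$, and define
$$Y_j(z)=2^{-j}\sum_{\sigma\in\{\pm1\}^j}\ \prod_{a\in\Phi_j}\big(1+zf_a(\sigma)\big)=\sum_{i\ge0}y_{j,i}\,z^i .$$
Then $Z_j=2^j\xi^{M_j}Y_j(1)$. By Lemmas A.1 and A.2, there is a constant $A$ such that whp, for all $j\le m$,
$$\sum_i2^iy_{j,i}^2\le n^2\qquad\text{and}\qquad Y_j(1)\ge n^{-A}.$$
The Cauchy–Schwarz inequality gives $\big|\sum_{i>d}y_{j,i}\big|\le n2^{-d/2}$. Truncation at
$$d=\lceil2\log_2(2n^{A+1}/\varepsilon)\rceil$$
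therefore has relative error at most $\varepsilon/2$. By Lemma A.3, the retained coefficients can be computed in time $n^{O(1)}2^{O(d)}$. □

*Proof of Theorem 4.1.* If Step 1 applies, the answer is exact, and the $2^{n+1}$ probes it may need are polynomial in $1/\varepsilon$. Otherwise Lemma 4.3 recovers $\Phi_m$. By Lemma 2.3, the total relative error is then at most $\varepsilon/2+e^{-\gamma_0n}\le\varepsilon$.

Step 3 makes no probes and can always be done by enumeration, which proves part 1. For part 2 use Lemma 4.4, and stop the computation if it exceeds the polynomial time bound. □

**REMARK 4.1.** In the SAT model, every step except Step 3 also takes polynomial time. Step 3 concerns explicitly known random $k$-SAT formulas of expected density at most $0.7\cdot2^k/k$. Counting and sampling for random $k$-SAT are treated in [19, 20]. We do not rely on those results, and for the SAT model we claim only the bound on the number of probes.

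## 5. Concluding remarks

The guarantee of [18] for branching processes does not extend to the backtrack trees of random formulas, either for SE or for any other estimator based on shape. For $k\ge6$, one additional bit per branching brings the number of probes down to a polynomial. The polynomials in our analysis have large degree, so the algorithm is not offered as a practical replacement for SE.

Three questions remain open. The first is whether Theorem 4.1 holds for $k=3,4,5$, where the bound (4.1) fails. The second is whether the exponent $1/(2k-1)$ in Theorem 3.3 is optimal. The third is what happens for programs that use unit propagation or choose the variable order dynamically.

## Appendix

We work in the NAE model with $k\ge6$ and put $\omega=(1-\xi)/\xi$. Whp $Y_j\equiv1$ for $j\le\sqrt n$. For $\sqrt n<j\le m$,
$$\omega\,\mathbb EM_j=\frac{c_j\,j}{k\xi}<0.121\,j .$$
By Chernoff's bound, whp $\omega M_j\le j/8$ for all these $j$. When treating a level $j$, we condition on such a value $M=M_j$. The $M$ constraints are then independent and uniform.

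For $\sigma,\tau\in\{\pm1\}^j$ let $q=j^{-1}\sum_v\sigma_v\tau_v$. A uniform constraint satisfies $\mathbb Ef_a(\sigma)=0$. It is violated by both $\sigma$ and $\tau$ with probability at most
$$(1-\xi)\Big[\Big(\frac{1+q}2\Big)^k+\Big(\frac{1-q}2\Big)^k\Big]\le(1-\xi)(1-\xi+\xi q^2).$$
The inequality holds because the bracket is an even polynomial with nonnegative coefficients, equal to $1-\xi$ at $q=0$ and to $1$ at $q=1$. Hence $\Gamma(\sigma,\tau)=\mathbb E f_a(\sigma)f_a(\tau)$ satisfies
$$-\omega^2\le\Gamma\le\omega q^2. \tag{A.1}$$

Write $\mathrm{Av}$ for the average over all pairs $\sigma,\tau$. We use the standard bound for sums of independent signs,
$$\mathrm{Av}\,e^{\lambda jq^2}\le(1-2\lambda)^{-1/2},\qquad0\le\lambda<\tfrac12. \tag{A.2}$$

**LEMMA A.1 (Decay of the coefficients).** *Whp $\sum_i2^iy_{j,i}^2\le n^2$ for all $j\le m$.*

*Proof.* Products over different sets of constraints are orthogonal, so $\mathbb Ey_{j,i}^2=\binom Mi\mathrm{Av}\,\Gamma^i$. By (A.1) and (A.2),
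$$\mathbb E\sum_i2^iy_{j,i}^2=\mathrm{Av}(1+2\Gamma)^M\le\mathrm{Av}\,e^{jq^2/4}\le\sqrt2 .$$
Apply Markov's inequality and sum over $j$. □

**LEMMA A.2 (Lower bound for the levels).** *There is a constant $A$ such that whp $Y_j(1)\ge n^{-A}$ for all $j\le m$.*

*Proof.* Add the $M$ constraints one at a time. Let $S_t$ be the number of solutions after $t$ constraints, divided by $2^j\xi^t$. Thus $S_0=1$ and $S_M=Y_j(1)$. Let $\langle\cdot\rangle_t$ denote the average over independent uniform solutions at time $t$.

Given the past, the ratio $\rho_t=S_{t+1}/S_t$ lies in $[0,2]$, has mean one, and has variance
$$v_t=\langle\Gamma\rangle_t\le\omega\langle q^2\rangle_t .$$
Put $G_t=S_t^2\langle e^{jq^2/3}\rangle_t$, with $G_t=0$ if there are no solutions. Then
$$\mathbb EG_t=\mathrm{Av}\big[e^{jq^2/3}(1+\Gamma)^t\big]\le\mathrm{Av}\,e^{11jq^2/24}<4 .$$
So whp $G_t\le n^3$ for all $j$ and $t$. Call time $t$ *regular* if $G_t\le n^3$ and $S_t\ge n^{-A}$. At a regular time, Jensen's inequality gives
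$$\langle q^2\rangle_t\le\frac{(9+6A)\ln n}{j},\qquad Mv_t\le\frac{(9+6A)\ln n}{8}. \tag{A.3}$$

We first exclude large drops. If $\rho_t<1/4$, the literals of the new constraint are all equal in more than three quarters of the solutions. Any two of its variables then satisfy $|\langle\sigma_u\sigma_v\rangle_t|\ge1/2$.

For fixed $u$, let $P$ be the set of all $v$ with this property, and let $e_v$ be the sign of $\langle\sigma_u\sigma_v\rangle_t$. Two applications of the Cauchy–Schwarz inequality give
$$\frac{|P|^2}{4}\le\Big\langle\Big(\sum_{v\in P}e_v\sigma_v\Big)^2\Big\rangle_t\le|P|\Big(\sum_{v,v'}\langle\sigma_v\sigma_{v'}\rangle_t^2\Big)^{1/2}=|P|\,j\,\langle q^2\rangle_t^{1/2}.$$
At a regular time we therefore have $|P|/j=O(\sqrt{\ln n/j})$. The other $k-1\ge5$ variables of the new constraint all fall in $P$ with probability $O((\ln n/j)^{5/2})$. Summing over $t<M=O(j)$ and $j>\sqrt n$ gives $o(1)$. So whp no regular time has $\rho_t<1/4$.

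Next, $(\rho-1-\ln\rho)/(\rho-1)^2<1.14$ on $[1/4,2]$. Hence a sufficiently small constant $\theta>0$ satisfies
$$\rho^{-\theta}\,\mathbf 1\{\rho\ge\tfrac14\}\le1-\theta(\rho-1)+1.2\,\theta(\rho-1)^2,\qquad0\le\rho\le2,$$
where the left side is read as zero for $\rho<1/4$. It follows that
$$S_t^{-\theta}\exp\Big(-1.2\,\theta\sum_{s<t}v_s\Big),$$
set to zero after any $\rho_s<1/4$, is a nonnegative supermartingale starting at one.

Stop it at the first irregular time. By (A.3), the probability that $S_t<n^{-A}$ at that time, with no earlier large drop, is at most
$$n^{-\theta A}\,n^{\theta(1.35+0.9A)} .$$
This is at most $n^{-2}$ for large $A$. A union bound over $j$ shows that whp every time is regular. □

The last lemma is the connected-subgraph method of Patel and Regts [13], with an average bound in place of a maximum degree.

**LEMMA A.3 (Computing the coefficients).** *Whp, for all $j\le m$ and all $d$, the numbers $y_{j,0},\dots,y_{j,d}$ can be computed from $\Phi_m$ in time $n^{O(1)}2^{O(d)}$.*

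*Proof.* Call two constraints adjacent if they share a variable. Counting labelled spanning trees shows that the expected number of connected sets of $i$ constraints of $\Phi$ is at most $nC_2^i$, for a constant $C_2$. By Markov's inequality, whp there are at most $n^2(2C_2)^i$ of them for every $i$. They can be listed by adding one constraint at a time.

For a set $E$ of constraints, define $Y_E(z)$ by the same average as $Y_j(z)$, and consider the formal power series
$$\varphi_E(z)=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}\ln Y_{E'}(z).$$
Möbius inversion gives $\ln Y_j=\sum_{E\subseteq\Phi_j}\varphi_E$. Since $Y_E$ is multiplicative over components, $\varphi_E=0$ unless $E$ is connected.

If each constraint is given its own variable in place of $z$, then $\varphi_E$ retains only monomials that contain the variable of every member of $E$. Thus $\varphi_E$ is divisible by $z^{|E|}$. Only connected sets of size at most $d$ therefore contribute modulo $z^{d+1}$. Each contribution involves at most $kd$ Boolean variables and is computed exactly, in rational arithmetic, in time $2^{O(d)}$. Adding the contributions and exponentiating the truncated series gives the coefficients. □
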